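# Estimation of the Dudley and Wasserstein-1 distances in dimension k ≥ 3: the empirical distribution is optimal up to a power of log log n

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stability inequalities for Markov controlled processes bound a loss of reward by the distance between the unknown distribution $G$ of the disturbances and a known approximation $\tilde G$. We ask how accurately this distance can be estimated from $n$ independent observations in $\mathbb R^k$. Let $k\ge3$, and let $\tilde G$ dominate a positive multiple of Lebesgue measure on some cube. We prove that, for large $n$, every estimator of the Dudley or the Wasserstein-1 distance has worst-case error at least $\frac13n^{-1/k}(\log\log n)^{-400k}$. When second moments are bounded, the empirical distribution gives error $O(n^{-1/k})$. Hence the known lower bound $(n\log n)^{-1/k}$ for estimating the Wasserstein-1 distance is not the minimax rate, and no power of $\log n$ can be gained.

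**Keywords:** stability inequality, Dudley metric, Wasserstein metric, empirical distribution, minimax lower bound

**MSC 2020:** 62G05, 62C20, 49Q22, 90C40, 93E20

## 1 Introduction

A control policy is usually computed for an approximating process and then applied to the real one. A stability inequality bounds the resulting loss by a distance between the two distributions of the disturbances (see, e.g., [1–3]). For bounded rewards and Lipschitz models, Gordienko and Ruiz de Chavez [1] obtained such an inequality in the Dudley metric.

They also asked how its right-hand side can be evaluated when the real distribution $G$ is unknown. They answered this when the approximation $\tilde G$ is an empirical distribution, and noted that $\tilde G$ may instead be a simplified theoretical model. For such a model, the distance from $G$ to $\tilde G$ has to be estimated from data.

The obvious estimator replaces $G$ by the empirical distribution of $n$ observations. In $\mathbb R^k$, $k\ge3$, under a moment condition, its error is $O(n^{-1/k})$ [4,5].

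There is good reason to expect something better. On a large finite set, the best estimators of the total variation distance achieve with $n$ observations what the empirical distribution achieves with about $n\log n$ [6,7]. For the Wasserstein-1 distance, Liang [8] proved a lower bound within a logarithmic factor of $n^{-1/k}$. Niles-Weed and Rigollet [9] proved the lower bound $(n\log n)^{-1/k}$, which is exactly what the analogy with total variation predicts (see also [10, Ch. 2]). To our knowledge, the gap between $(n\log n)^{-1/k}$ and $n^{-1/k}$ has remained open.

In this article, we close this gap up to a power of $\log\log n$ and show that the analogy fails. For $k\ge3$, the minimax error is
$$n^{-1/k}(\log\log n)^{-O(1)}$$
in both the Dudley and the Wasserstein-1 metrics. The lower bound holds for *each fixed* $\tilde G$ with a density bounded below on some cube, such as the uniform or a nondegenerate normal distribution. It holds even if $G$ is known to lie between $\frac12\tilde G$ and $\frac32\tilde G$. We do not decide whether the remaining power of $\log\log n$ is needed.

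The proof has two main ingredients. The first is an optimization problem on a graph whose value reveals a hidden bit, although no $D$ of its inputs carry any information about that bit. The relative size of the signal does not deteriorate as $D$ grows. The second is a realization of such problems as transport problems in $\mathbb R^k$, with almost no waste of volume or mass. The construction can be iterated. Each round costs a constant factor of the signal, and $O(\log\log\log n)$ rounds hide the bit from $n$ observations.

Several tools are borrowed. The method of two priors with matching moments is standard (see, e.g., [7–9]). Our graph is related to the graphs with many large induced matchings in [11]. Distributions that agree on all small sets of coordinates are studied in [12]. We also use limited independence obtained from polynomials [13] and the maximal closure problem [14].

## 2 Setting of the problem

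Consider the controlled process
$$X_t=F(X_{t-1},a_t,\xi_t),\qquad t=1,2,\dots,\tag{2.1}$$
where the $\xi_t$ are i.i.d. random vectors in $\mathbb R^k$ with unknown distribution $G$. Given a bounded one-step reward $r$ and $\alpha\in(0,1)$, a policy $\pi$ earns
$$V(x,\pi)=\mathbb E_x^\pi\sum_{t\ge1}\alpha^{t-1}r(X_{t-1},a_t).$$

Let $\tilde f_*$ be a stationary policy that is optimal when $G$ is replaced by a known distribution $\tilde G$. The *stability index* is $\Delta(x)=\sup_\pi V(x,\pi)-V(x,\tilde f_*)$. Under the continuity and Lipschitz hypotheses of [1, Theorem 2],
$$\sup_x\Delta(x)\le C\,\mathbf d(G,\tilde G),\tag{2.2}$$
with an explicit constant $C$. Here $\mathbf d$ is the Dudley metric. Its definition, and that of the Wasserstein-1 metric $\mathbf W$, are given in Section 3. We write "dist" for either metric.

An *estimator* $\hat d_n$ is a measurable function of the observations $\xi_1,\dots,\xi_n$. It may depend on $\tilde G$ and may be randomized.

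**Assumption 1.**

(a) $k\ge3$.

(b) There are a cube $Q\subset\mathbb R^k$ of side at most 1 and a number $c_Q>0$ such that $\tilde G\ge c_Q\,\mathrm{Leb}$ on $Q$.

Let $\mathcal G$ be the class of distributions $G$ that coincide with $\tilde G$ outside $Q$ and satisfy $\frac12\tilde G\le G\le\frac32\tilde G$.

Let $G_n$ be the empirical distribution. The following is a special case of [5, Theorem 1].

**Proposition 2.1.** *If $k\ge3$, then $\mathbb E\,\mathbf W(G,G_n)\le C(k)\,(\mathbb E|\xi_1|^2)^{1/2}\,n^{-1/k}$.*

Our problem is to find, for a class $\mathcal P\supset\mathcal G$, the order of the minimax error
$$\mathcal R_n(\mathcal P)\stackrel{\rm def}{=}\inf_{\hat d_n}\ \sup_{G\in\mathcal P}\ \mathbb E_G\big|\hat d_n-\operatorname{dist}(G,\tilde G)\big|.\tag{2.3}$$

## 3 The results

For a bounded function $\varphi$ on $\mathbb R^k$, let $\|\varphi\|$ be its uniform norm and $\operatorname{Lip}\varphi$ its Euclidean Lipschitz constant. Then
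$$\mathbf W(G,\tilde G)=\sup_{\operatorname{Lip}\varphi\le1}\int\varphi\,d(G-\tilde G),\qquad \mathbf d(G,\tilde G)=\sup_{\|\varphi\|+\operatorname{Lip}\varphi\le1}\int\varphi\,d(G-\tilde G).$$
In particular, $\mathbf d\le\mathbf W$. We write $\operatorname{TV}(P,P')=\sup_E|P(E)-P'(E)|$ and
$$\delta_n=n^{-1/k}(\log\log n)^{-400k}.$$

**Theorem 1.** *Under Assumption 1, the following holds for both metrics and all sufficiently large $n$. For every estimator $\hat d_n$, there is $G\in\mathcal G$ such that*
$$\mathbb P_G\big(|\hat d_n-\operatorname{dist}(G,\tilde G)|\ge\delta_n\big)\ge\tfrac13.\tag{3.1}$$
*If $\mathcal P\supset\mathcal G$ has uniformly bounded second moments, then*
$$\tfrac13\delta_n\le\mathcal R_n(\mathcal P)\le Cn^{-1/k},\tag{3.2}$$
*and the estimator $\operatorname{dist}(G_n,\tilde G)$ achieves the upper bound.*

**Proof.** The upper bound follows from Proposition 2.1 and the triangle inequality, and the lower bound follows from (3.1). We prove (3.1) in four steps. The notation of the control model is not needed in the proof, and some of its letters are reused.

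### The first step: networks that hide a bit

A *network* consists of:

- nodes $0,1,\dots,r$, where $0$ is the *bottom* and $r$ is the *top*;
- a set of *arcs* and a list of $m$ *slots*, all of which are ordered pairs of distinct nodes, the $i$th slot being $(i^-,i^+)$;
- real coefficients $c_0,\dots,c_r$ with sum zero;
- two random *inputs* $b^0,b^1\in\{0,1\}^m$ and a *gain* $g\in(0,m]$.

A vector $u\in\mathbb R^{r+1}$ is *feasible* if $u_j\le u_{j'}$ for every arc $(j,j')$. Put
$$\Phi_b(u)=\sum_{i=1}^m b_i(u_{i^+}-u_{i^-})+\sum_{j=0}^rc_ju_j .$$
For $\beta\in\{0,1\}$ and every value $b$ of $b^\beta$, we require:

**(N1)** $\Phi_b(u)\le\beta g\,(u_r-u_0)$ for all feasible $u$.

**(N2)** Equality holds for some feasible $u\in[0,1]^{r+1}$ with $u_0=0$, $u_r=1$ and $u_{i^+}\ge u_{i^-}$ for all $i$.

The *size* of a network is the maximum of $r+1$, $m$, $\sum|c_j|$ and the number of arcs. The network is *$D$-secret* if $b^0$ and $b^1$ have the same distribution on every set of at most $D$ slots.

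The *trivial network* has two nodes, no arcs, the single slot $(0,1)$, zero coefficients, $b^\beta=\beta$ and $g=1$. It is $0$-secret.

**Lemma 3.1.** *For every sufficiently large integer $D$, there is a $D$-secret network of size at most $\exp(D^{27})$ with $m\ge2$ and $g\ge m/16$.*

**Proof.** Let $q$ be a power of 2 with $D^2\le q<2D^2$. Asymptotic notation in this proof refers to $D\to\infty$.

*The hidden vector.* Let $\chi$ be a nontrivial additive character of the field $\mathbb F_q$. The vectors $(\chi(P(y)))_{y\in\mathbb F_q}$, where $P$ runs over the polynomials of degree less than $2D$, form a subgroup $\mathcal C$ of $\{-1,1\}^q$ under coordinatewise multiplication. We have $|\mathcal C|\le q^{2\sqrt q}$. By polynomial interpolation, any $2D$ coordinates of a uniform element of $\mathcal C$ are independent uniform signs. The same is true for every coset of $\mathcal C$.

Since $2|\mathcal C|\exp(-q^{3/5}/2)<1$, Hoeffding's inequality gives $\omega\in\{-1,1\}^q$ with $|\sum_iv_i\omega_i|\le q^{4/5}$ for all $v\in\mathcal C$.

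Let $S=q^{11}$, and split the coordinates of $\mathbb R^{qS}$ into $S$ blocks of length $q$. Put
$$\Theta_1=\mathcal C^S,\qquad\Theta_0=(\omega\mathcal C)^S,\qquad\langle\theta,x\rangle=q^{-6}\sum_i\theta_ix_i .$$
For a sign vector $\theta$, the vector $q^{-6}\theta$ has unit length. By the choice of $\omega$,
$$|\langle v,q^{-6}\theta\rangle|\le q^{-1/5},\qquad v\in\Theta_1,\ \theta\in\Theta_0.\tag{3.3}$$

*The graph.* Divide $\mathbb R$ into $2^q$ intervals of equal standard normal probability. Each has length greater than $2^{1-q}$. Represent it by the multiple of $2^{-q}$ in its interior that is closest to zero. The set of representatives is symmetric. The finite endpoints are at most $\sqrt{2q}$ in modulus, so the representatives lie in $[-q,q]$.

Let $H$ be the set of vectors in $\mathbb R^{qS}$ whose coordinates are representatives. If $\zeta$ is a standard normal vector, its coordinatewise representative $\bar\zeta$ is uniform on $H$. In one coordinate, the bounded intervals contribute at most $2^{-q}\cdot2\sqrt{2q}$ to the mean rounding error, and the two tails contribute $O(2^{-q})$. Hence
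$$\mathbb E\|\bar\zeta-\zeta\|_1=O(q^{13}2^{-q}).\tag{3.4}$$

For $x,y\in H$, write $x\sim y$ if $|\langle v,x-y\rangle|\le q^{-1/8}$ for all $v\in\Theta_1$. For $U\subset H$, let $U^+=\{y: y\sim x\text{ for some }x\in U\}$. Note that $U\subset U^+$.

*The weights.* Let $z_s$ be the contribution of block $s$ to $\langle\theta,x\rangle$, and define
$$w_\theta(x)=\operatorname{Im}\prod_{s=1}^S\big(1+\mathrm iz_s-z_s^2/2\big).$$
This is a polynomial of degree at most 2 in each block of $\theta$. Since $|z_s|\le q^{-4}$, each factor differs from $e^{\mathrm iz_s}$ by at most $q^{-12}/6$. Therefore,
$$|w_\theta(x)-\sin\langle\theta,x\rangle|\le(1+q^{-12}/6)^S-1\le1/q.\tag{3.5}$$
With $x$ uniform on $H$, put
$$\psi(\theta)=\max_{U\subset H}\big\{\mathbb E[(1+w_\theta(x))\mathbf 1_U(x)]-\mathbb P(x\in U^+)\big\}\in[0,2].$$
For $v\in\Theta_1$, the map $x\mapsto vx$ preserves $H$ and $\sim$, and $w_{v\theta}(vx)=w_\theta(x)$. Thus $\psi$ takes a single value $\psi_\beta$ on $\Theta_\beta$. We claim that
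$$\psi_1-\psi_0\ge1/4.\tag{3.6}$$

Take $x=\bar\zeta$, and let $Y=\langle\theta,\zeta\rangle$, which is standard normal. For $\theta\in\Theta_1$, choose $U=\{y:\langle\theta,y\rangle\ge0\}$. Then $U^+\subset\{y:\langle\theta,y\rangle\ge-q^{-1/8}\}$. By (3.4), (3.5) and the inequality $\sin y\ge y-y^3/6$ for $y\ge0$,
$$\psi_1\ge\mathbb E[\sin Y;\,Y\ge0]-o(1)\ge\frac{2}{3\sqrt{2\pi}}-o(1).$$

For $\theta\in\Theta_0$, consider the reflection $\zeta'=\zeta-2Yq^{-6}\theta$, and let $x'$ be the representative of $\zeta'$. The reflection preserves the normal distribution and changes the sign of $Y$. By (3.3) and (3.4), $\mathbb P(x\sim x')=1-o(1)$. On this event, for every $U$,
$$\mathbf 1_{U^+}(x)\ge\frac{1+\sin Y}2\,\mathbf 1_U(x)+\frac{1-\sin Y}2\,\mathbf 1_U(x').$$
The two terms on the right have equal expectations. Using (3.4) and (3.5) again, we get, uniformly in $U$,
$$\mathbb P(x\in U^+)\ge\mathbb E[(1+w_\theta(x))\mathbf 1_U(x)]-o(1).$$
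So $\psi_0=o(1)$. Since $2/(3\sqrt{2\pi})>0.26$, this proves (3.6).

*The network.* Besides the bottom and the top, take two nodes $x_{\rm L},x_{\rm R}$ for each $x\in H$. Let the arcs impose that these nodes lie between the bottom and the top, and that $u_{x_{\rm L}}\le u_{y_{\rm R}}$ whenever $x\sim y$.

Let $p=4(2\cdot4^qq^{12})^S$. Then $p_\theta(x)=p(2+w_\theta(x))/4$ is an integer in $[0,p]$. For each $x$, take $p$ slots $(0,x_{\rm L})$, so that $m=p|H|$. To generate $b^\beta$, choose $\theta$ uniformly in $\Theta_\beta$. Then, independently for each $x$, put ones in a uniformly chosen set of $p_\theta(x)$ of its slots.

Give each $x_{\rm L}$ and $x_{\rm R}$ the coefficient $-p/4$, give the top the coefficient $-m\psi_0/4$, and choose $c_0$ to make the sum zero. Adding a constant to $u$ does not change $\Phi_b(u)$, so suppose $u_0=0$. Then
$$\Phi_b(u)=\frac m4\Big\{\mathbb E\big[(1+w_\theta(x))u_{x_{\rm L}}-u_{x_{\rm R}}\big]-\psi_0u_r\Big\}.$$
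Integration over the level sets of a feasible $u$ shows that the expectation is at most $\psi_\beta u_r$. Equality holds for $u_r=1$, $u_{x_{\rm L}}=\mathbf 1_U(x)$, $u_{x_{\rm R}}=\mathbf 1_{U^+}(x)$, with a maximizing $U$. This gives (N1) and (N2) with $g=m(\psi_1-\psi_0)/4\in[m/16,m]$. The size is $\exp(O(q^{13}))\le\exp(D^{27})$.

Finally, fix at most $D$ slots. Given $\theta$, the probability that all of them contain ones is a constant times a product of falling factorials of the numbers $p_\theta(x)$, of total degree at most $D$. It therefore has degree at most $2D$ in each block of $\theta$. The blocks are independent, and any $2D$ coordinates of a block are independent uniform signs. So the mean of this probability is the same for $\Theta_0$ and $\Theta_1$. By inclusion–exclusion, the network is $D$-secret. □

### The second step: networks as transport problems

Put $\sigma=8k$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^k$. Let $L$ be a positive integer. A *cell of order $L$* has a *side* $\ell\ge L^{\sigma+2}$, a *mass* $M$, a *slope* $\gamma>0$ and a constant $B$. It consists of:

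- a finite set $Z\subset[0,\ell]^k$ containing the *terminals* $z^-=0$ and $z^+=\ell\mathbf 1$;
- a measure $\nu$ and two random measures $\mu_0,\mu_1$ on $Z$. All are nonnegative with total mass $M$, and $\mu_0,\mu_1$ take finitely many values.

We call $\beta$ the *type* of $\mu_\beta$. For every value $\mu$ of $\mu_\beta$, we require:

**(C1)** For all 1-Lipschitz $f$ on $Z$,
$$\int f\,d(\mu-\nu)\le B+\beta\gamma\,[f(z^+)-f(z^-)].$$

**(C2)** For each $s\in[0,L^\sigma]$, equality holds for some 1-Lipschitz $f:Z\to[0,\ell/(4L)]$ such that $f(z^-)=0$, $f(z^+)=s$ and $f(y)\ge s-(\ell-y_2)$ for all $y\in Z$.

Here $y_2$ is the second coordinate of $y$. Fix an intensity $\lambda>0$, to be chosen in the third step. Let $P_\beta$ be the distribution of the point process obtained by drawing $\mu_\beta$ and then a Poisson process of intensity $\lambda\mu_\beta$. The *leak* of the cell is $\varepsilon=\operatorname{TV}(P_0,P_1)$.

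**Lemma 3.2.** *There is $L_*=L_*(k)$ with the following property. Take a $D$-secret network with $m$ slots, gain $g$ and size $N_0$. Let $\kappa\ge2$ be an integer multiple of $m$, and put $K=\kappa^{\sigma+2}$, $N=K^kN_0$. Then every cell of order $L\ge\max(N^2,L_*)$ yields a cell of order $\kappa L$ with*
$$K\ell\le\ell'\le K\ell(1+2L^{-1/2}),\qquad\gamma'=\frac gm\,K^k\kappa^{-\sigma}\gamma,\qquad\varepsilon'\le(K^k\varepsilon)^{D+1}.\tag{3.7}$$

*The new cell contains $K^k$ translates of the old one. Their cubes are at least $h=\ell/L$ apart in the maximum norm. Each new measure is the sum of measures of these translates and a nonrandom measure on $(h/2)\mathbb Z^k$ of mass at most $\gamma L^3$. The measure added in $\mu'_\beta$ does not depend on $\beta$ and lies outside the cubes.*

**Proof.** *An enlarged network.* Let $t=\kappa^\sigma$. Form a chain of $t$ copies of the network, identifying the top of each copy with the bottom of the next. Take $K^k/(mt)$ such chains, and identify all their bottoms and all their tops. Coefficients are added at identified nodes. The copies receive independent inputs with the same $\beta$.

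The result is a $D$-secret network with $K^k$ slots, size at most $N$ and gain $\bar g=gK^k/(mt)$. Indeed, (N1) follows by summation. For (N2), use $(j-1+u)/t$ on the $j$th copy of a chain, where $u$ is given by (N2) for that copy. The differences across the slots then lie in $[0,1/t]$. From now on, the nodes $0,\dots,r$, the arcs and the slots are those of the enlarged network.

*The layout.* Take $h$ as the unit of length, so that the old cell has side $L$. Put $P=L+r+2$. Place the translates, one for each slot, in the cubes
$$P\mathbf a+[r+1,P-1]^k,\qquad\mathbf a\in\{0,\dots,K-1\}^k.$$

Divide $[0,KP]^k$ into $K^k$ cubes of side $P$. Let $\Gamma$ be the union of their one-dimensional edges, regarded as a subgraph of $\mathbb Z^k$. To node $j$ assign the connected graph $\Gamma_j=\Gamma+j\mathbf 1$. Each point of $\Gamma_j$ has at least $k-1$ coordinates congruent to $j$ modulo $P$. Since $k\ge3$, the graphs $\Gamma_j$ are pairwise disjoint. They also avoid the cubes of the translates.

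Add the following lattice paths. Along each, the coordinates $2,\dots,k$ change monotonically, one after another, in this order.

- For the translate of slot $i$ at position $\mathbf a$, take a path from $P\mathbf a+(r+1,j,\dots,j)\in\Gamma_j$, where $j=i^-$, to its terminal $z_i^-=P\mathbf a+(r+1)\mathbf 1$.
- For the same translate, take a path from $z_i^+=P\mathbf a+(P-1)\mathbf 1$ to $P\mathbf a+(P-1,P+j,\dots,P+j)\in\Gamma_j$, where $j=i^+$.
- For the $e$th arc $(j,j')$, take a path from $(r+1+e,j,\dots,j)$ to $(r+1+e,j',\dots,j')$. Here $1\le e\le N<L$.

Two different paths have different first coordinates or lie in disjoint boxes. On each path, the first coordinate modulo $P$ is outside $[0,r]$, and at an interior vertex the other $k-1\ge2$ coordinates are not all congruent. So the paths meet the graphs $\Gamma_j$ only at the stated endpoints. They meet the cubes only at the terminals, since every other vertex has a coordinate in $[0,r]$ modulo $P$.

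Call the last edge of each arc path a *valve*, directed along the path. Call all other edges of the paths and of the graphs $\Gamma_j$ *wires*. The wires form $r+1$ disjoint connected graphs, and we call the one containing $\Gamma_j$ *net $j$*. Thus $z_i^\pm$ belongs to net $i^\pm$, and each arc $(j,j')$ gives a valve from net $j$ to net $j'$.

Let $Z'$ consist of the points of the translates, the vertices of the nets, and the midpoints of all wires and valves. It lies in a cube of side $\ell'=KP+r\le K(L+2N)$, which gives the first part of (3.7). The new terminals $0$ and $\ell'\mathbf 1$ belong to nets $0$ and $r$.

*The measures.* Draw $b=b^\beta$. Given $b$, equip the translates with independent measures of types $b_i$ and with copies of $\nu$. Let $\Lambda=3\gamma N$. With $o$ denoting the midpoint of an edge and $\delta_y$ a unit mass at $y$, form the signed measures
$$\Lambda(2\delta_o-\delta_y-\delta_{y'})\quad\text{for each wire }\{y,y'\},$$
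$$\Lambda(\delta_o-\delta_y)\quad\text{for each valve }y\to y',\qquad\text{and}\qquad\gamma\sum_jc_j\delta_{j\mathbf 1}.$$
Add their positive parts to $\mu'_\beta$ and their negative parts to $\nu'$. There are at most $C(k)N^2L$ edges. So the added mass is at most $C'(k)\gamma N^3L\le\gamma L^3$ when $L_*$ is large.

*Property (C1).* Let $f$ be 1-Lipschitz on $Z'$, and put
$$\Pi=\sum_{\text{wires}}|f(y)-f(y')|+\sum_{\text{valves}}(f(y)-f(y'))_+ .$$
Since $f(o)\le\min(f(y),f(y'))+\frac12$, the wires and valves contribute at most $B_1-\Lambda\Pi$ to the integral, where $B_1=\Lambda(\#\text{wires}+\frac12\#\text{valves})$.

Let $u_j$ be the maximum of $f$ over the vertices from which net $j$ can be reached, using wires in either direction and valves in their own direction. Then $u$ is feasible. Summing along a simple path gives
$$0\le u_j-f(y)\le\Pi\qquad\text{for every vertex }y\text{ of net }j.$$
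Put $B'=K^kB+B_1$. By (C1) for the translates and by (N1),
$$\begin{aligned}\int f\,d(\mu'-\nu')&\le B'+\gamma\Phi_b(u)+2\gamma N\Pi-\Lambda\Pi\\&\le B'+\beta\gamma\bar g\,[f(\ell'\mathbf 1)-f(0)]+3\gamma N\Pi-\Lambda\Pi .\end{aligned}$$
This is (C1) with $\gamma'=\gamma\bar g$.

*Property (C2).* In the present units, the prescribed value satisfies $s\le tL^\sigma/h\le N/L\le\frac14$. Let $u$ be $s$ times the vector constructed above for (N2). Each difference $s_i=u_{i^+}-u_{i^-}$ lies in $[0,s/t]$. So (C2) for the $i$th translate provides a function $f_i$ with values in $[0,\frac14]$ and terminal values $0$ and $s_i$. Define:

- $f=u_j$ at the vertices of net $j$;
- $f=u_j+\frac12$ at the midpoints of the wires of net $j$ and of the valves leaving it;
- $f=u_{i^-}+f_i$ on the $i$th translate.

These definitions agree at the terminals, and the integral equals $B'+\gamma\Phi_b(u)=B'+\beta\gamma's$.

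Since $0\le f\le\frac34$, the Lipschitz condition needs checking only for pairs at distance less than 1. There are four kinds.

1. *Two points of one translate.* Here the condition holds for $f_i$.
2. *Two midpoints.* Their distance is at least $1/\sqrt2$, and their values differ by at most $\frac14$.
3. *A midpoint and an endpoint of its edge.* The difference of values is $\frac12$, except at the head of a valve. There it is $\frac12+u_j-u_{j'}\in[\frac14,\frac12]$, by feasibility.
4. *A point $y$ of the $i$th translate and the midpoint $o$ of the edge attached to one of its terminals.* Here $f(o)\ge\frac12\ge f(y)$. At $z_i^-$, we have $f(o)-f(y)=\frac12-f_i(y)\le\frac12\le|o-y|$. At $z_i^+$, the edge runs in the second coordinate direction, and the last condition of (C2) gives $f(o)-f(y)=\frac12+s_i-f_i(y)\le o_2-y_2$.

Next, $f\le1\le\ell'/(4\kappa L)$, because $K\ge4\kappa$. A point with $y_2=\ell'$ is a vertex or a wire midpoint of net $r$, so $f(y)\ge s$ there. At every other point, $\ell'-y_2\ge\frac12>s$. This proves (C2).

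*The leak.* Write $P_\beta=(1-\varepsilon)\bar P+\varepsilon\hat P_\beta$, where the distribution $\bar P$ does not depend on $\beta$. The point processes of the translates can then be generated as follows. Mark each translate independently with probability $\varepsilon$, use $\hat P_{b_i}$ on the marked ones, and use $\bar P$ on the others. Given a set of at most $D$ marks, the outcome has the same distribution for $b^0$ and $b^1$. The probability of more than $D$ marks is at most $(K^k\varepsilon)^{D+1}$. The added measure contributes an independent process whose distribution does not depend on the type. □

### The third step: iteration

Choose a large constant $L_0=L_0(k)$ such that Lemma 3.2 applies to the trivial network with $\kappa=2$ for all $L\ge L_0$. The initial cell has order $L_0$ and
$$\ell=L_0^{\sigma+2},\qquad M=M_0=\ell^k,\qquad\gamma=M_0L_0^{-\sigma},\qquad B=0,\qquad Z=\{z^-,z^+\},$$
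$$\nu=M_0\delta_{z^-},\qquad\mu_\beta=\nu+\beta\gamma(\delta_{z^+}-\delta_{z^-}).$$
It satisfies (C1) and (C2). For either type, its point process is empty with probability $e^{-\lambda M_0}$, so its leak is at most $\lambda M_0$.

Every cell obtained from it by repeated use of Lemma 3.2 satisfies
$$L^{\sigma+2}\le\ell\le2L^{\sigma+2},\qquad L^{k(\sigma+2)}\le M\le2L^{k(\sigma+2)},\qquad\gamma=\eta L^{k(\sigma+2)-\sigma},\tag{3.8}$$
where $\eta\le1$ is the product of the ratios $g/m$ of the networks used. Indeed, the formula for $\gamma$ and the lower bounds follow by induction. One application multiplies $\ell/L^{\sigma+2}$ by at most $1+2L^{-1/2}$, and $M/L^{k(\sigma+2)}$ by at most $1+L^{3-\sigma}$. The order at least doubles each time, so both products are at most 2 when $L_0$ is large.

Suppose the current leak is at most $e^{-R}$, where $R\ge R_0$ and $R_0=R_0(k)$ is large. Take the network of Lemma 3.1 with $D=\lfloor R^{1/54}\rfloor$. Its size is at most $e^{\sqrt R}$. For this network and $\kappa=m$, the number $N$ in Lemma 3.2 is at most $e^{C(k)\sqrt R}$. A *round* consists of applying the trivial network with $\kappa=2$ until the order is at least $N^2$, and then applying this network once.

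A round multiplies the order by a factor $A\le2N^2m\le e^{C'(k)\sqrt R}$, and it multiplies $\eta$ by at least $1/16$. By (3.7), the new leak is at most
$$\big(A^{k(\sigma+2)}e^{-R}\big)^{D+1}\le e^{-R(D+1)/2}\le\exp(-R^{1.01}).$$

Now fix $\lambda=e^{-R_0}/M_0$, and put $R_{j+1}=R_j^{1.01}$. Perform $J$ rounds, where $J$ is the first index with $R_J\ge2\log n$. Then $1.01^{J-1}\le\log(2\log n)$ and $\log L=O(J\sqrt{\log n})$. Since $1.01^{279}>16$, for large $n$ the final cell satisfies
$$\varepsilon\le n^{-2},\qquad\eta\ge16^{-J}\ge(\log\log n)^{-280},\qquad M=n^{o(1)}.\tag{3.9}$$

### The fourth step: two random distributions in $\mathcal G$

From now on, constants may depend on $k$, $Q$ and $c_Q$, but not on $n$.

*Tiling.* Let $T$ be the least integer with $\bar M=T^kM\ge2n/\lambda$. By (3.8) and (3.9),
$$T=n^{1/k-o(1)},\qquad\bar M\asymp(T\ell)^k\asymp n.$$
Place $T^k$ independent copies of the final cell, all of type $\beta$, at the points $2\ell\mathbf a$, $\mathbf a\in\{0,\dots,T-1\}^k$. Let $\bar\mu_\beta$ and $\bar\nu$ be the sums of their measures. By (C1),
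$$\int f\,d(\bar\mu_0-\bar\nu)\le T^kB\qquad\text{for all 1-Lipschitz }f.\tag{3.10}$$

For type 1, use on each copy the function from (C2) with $s=L^\sigma$. The copies are at least $\ell$ apart, so these functions extend to a single 1-Lipschitz function $f:\mathbb R^k\to[0,\ell]$. By (3.8),
$$\int f\,d(\bar\mu_1-\bar\nu)=T^k(B+\gamma L^\sigma)\ge T^kB+\eta\bar M/2.\tag{3.11}$$

*Smoothing.* Let $L_0<L_1<\cdots$ be the orders of the cells to which Lemma 3.2 was applied, and put $\rho=\eta/(32\sqrt k)$. Spread each atom of an initial cell uniformly from its position $y$ over $y+[0,\rho]^k$. Spread each atom added in the application at order $L_i$ over $y+[0,\rho L_i^{\sigma-4}]^k$. All these cubes lie in $[0,2T\ell]^k$.

The lengths $h$ increase from one application to the next, and $h\ge L_i^{\sigma+1}$ at order $L_i$. So distinct atoms added at this order are at least $L_i^{\sigma+1}/2$ apart in the maximum norm, and their cubes are disjoint. The cubes of the initial atoms are also disjoint.

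By Lemma 3.2 and (3.8), an atom added at order $L_i$ has mass at most $L_i^{k(\sigma+2)-\sigma+3}$. Therefore, the smoothed measures have densities at most
$$\rho^{-k}\Big(M_0+\sum_iL_i^{6k+3-\sigma}\Big)\le C\eta^{-k}.\tag{3.12}$$
The atoms added at order $L_i$ carry at most a fraction $L_i^{3-\sigma}$ of the mass $\bar M$. Hence smoothing changes the integrals in (3.10) and (3.11) by at most
$$2\sqrt k\,\rho\bar M\Big(1+\sum_iL_i^{-1}\Big)\le\eta\bar M/8.\tag{3.13}$$

Map $[0,2T\ell]^k$ onto $Q$ by a similarity, whose ratio is $\tau\asymp n^{-1/k}$, and divide all masses by $\bar M$. The smoothed measures become probability measures $\mu^*_\beta,\nu^*$ on $Q$. By (3.12), their densities are at most $C\eta^{-k}$. For a small constant $c\in(0,1]$, the random distributions
$$G^\beta=\tilde G+c\eta^k(\mu^*_\beta-\nu^*),\qquad\beta=0,1,$$
therefore take their values in $\mathcal G$.

*The distances differ.* Put $w=c\eta^k\tau(B/M+\eta/8)$ and $\delta=c\eta^{k+1}\tau/4$. By (3.10) and (3.13),
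$$\mathbf d(G^0,\tilde G)\le\mathbf W(G^0,\tilde G)\le w.\tag{3.14}$$

Rescale the function in (3.11), and use (3.13). This gives a 1-Lipschitz function $\varphi$ with values in $[0,1/T]$ such that $I=\int\varphi\,d(G^1-\tilde G)\ge w+\delta$. We have $I\le1/T$, and $\varphi/(1+1/T)$ is admissible in the definition of $\mathbf d$. Since $T^{-2}=n^{-2/k+o(1)}=o(\delta)$, for large $n$,
$$\mathbf W(G^1,\tilde G)\ge\mathbf d(G^1,\tilde G)\ge I-T^{-2}\ge w+\delta/2.\tag{3.15}$$
Also $\delta/4\ge\delta_n$ for large $n$, by (3.9) and the inequality $280(k+1)<400k$.

*The samples are indistinguishable.* A Poisson process of intensity $2nG^\beta$ is the superposition of two independent processes. The first has the nonrandom intensity $2n(\tilde G-c\eta^k\nu^*)$. The second has intensity $2nc\eta^k\mu_\beta^*$. Since $2nc\eta^k\le\lambda\bar M$, it is obtained from a process of intensity $\lambda\bar\mu_\beta$ by thinning, displacing the points, and applying the similarity.

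The displacement rule does not depend on $\bar\mu_\beta$. Indeed, by the last assertion of Lemma 3.2, the position of an atom of $\bar\mu_\beta$ determines when it was added. Consequently, after averaging over $G^\beta$, the two Poisson processes are within $T^k\varepsilon=O(1/n)$ in total variation.

The number of points is Poisson with mean $2n$, whatever the value of $G^\beta$. When it is at least $n$, choosing $n$ of the points in random order gives an i.i.d. sample from $G^\beta$. This event has probability tending to 1, so
$$\operatorname{TV}\big(\mathbb E(G^0)^{\otimes n},\ \mathbb E(G^1)^{\otimes n}\big)=O(1/n).\tag{3.16}$$

Given an estimator, guess that $\beta=1$ when $\hat d_n\ge w+\delta/4$. By (3.16), the two error probabilities have sum at least $1-O(1/n)$. Thus for some $\beta$ and some value $G$ of $G^\beta$, the guess is wrong with probability at least $1/3$. By (3.14) and (3.15), a wrong guess implies $|\hat d_n-\operatorname{dist}(G,\tilde G)|\ge\delta/4\ge\delta_n$. This proves (3.1) and Theorem 1. □

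To use (2.2), a controller needs an upper confidence bound for $\mathbf d(G,\tilde G)$. The same construction limits how tight such a bound can be.

**Theorem 2.** *Let Assumption 1 hold, and let $n$ be sufficiently large. If a statistic $U_n$ satisfies $\mathbb P_G(U_n\ge\operatorname{dist}(G,\tilde G))\ge0.9$ for all $G\in\mathcal G$, then for some $G\in\mathcal G$,*
$$\mathbb P_G\big(U_n\ge\operatorname{dist}(G,\tilde G)+2\delta_n\big)\ge0.8.$$

**Proof.** By (3.15), the event $\{U_n\ge w+\delta/2\}$ has probability at least $0.9$ under every value of $G^1$. By (3.16), it has probability at least $0.8$ under some value of $G^0$. Now apply (3.14). □

**Remark 3.1.** The results are asymptotic, and we have not tried to reduce the exponent $400k$. They say nothing about $k=2$ or about Wasserstein metrics of order greater than 1.

## 4 Examples

**Example 1.** (*The Dudley distance as a worst-case stability index.*) Take the state space $[-1,1]$, the actions $\pm1$, and
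$$X_t=a_t\varphi(\xi_t),\qquad r(x,a)=x-\alpha ca,$$
where $|c|\le1$ and $\|\varphi\|+\operatorname{Lip}\varphi\le1$. These processes satisfy the hypotheses of (2.2) with common constants. For any policy,
$$V(x,\pi)=x+\big(\mathbb E\varphi(\xi_1)-c\big)\sum_{t\ge1}\alpha^t\,\mathbb E_x^\pi a_t .$$

The stability index vanishes unless $c$ lies between $\int\varphi\,dG$ and $\int\varphi\,d\tilde G$. In that case it is at most $\frac{2\alpha}{1-\alpha}|\int\varphi\,dG-c|$, with equality when $c$ lies strictly between them. Hence
$$\sup_{\varphi,c}\Delta(x)=\frac{2\alpha}{1-\alpha}\,\mathbf d(G,\tilde G).$$
For this family, the Dudley distance is, up to a known factor, the exact worst-case loss. Theorems 1 and 2 therefore apply to that loss itself. They do not assert that the index of each individual process is hard to estimate.

**Example 2.** (*The unit cube.*) Let $k\ge3$, and let $\tilde G$ be uniform on $Q=[0,1]^k$. Then $\mathcal G$ consists of the distributions on $Q$ with densities between $\frac12$ and $\frac32$. The bounds (3.2) hold for this class and for the class of all distributions on $Q$.

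They also hold in the two-sample problem of [8,9], where both distributions on $Q$ are unknown and each is observed $n$ times. For the lower bound, note that a randomized estimator can simulate the sample from the uniform distribution. For the upper bound, use both empirical distributions.

Thus the number of observations needed to estimate $\mathbf W$ or $\mathbf d$ with a small mean error $\epsilon$ lies between $\epsilon^{-k}(\log\log(1/\epsilon))^{-C}$ and $C\epsilon^{-k}$, where $C=C(k)$.

**Example 3.** (*Some condition on $\tilde G$ is necessary.*) Let $\tilde G$ be the unit mass at the origin. If $\operatorname{Lip}\varphi\le c$ and $\|\varphi\|\le1-c$, then $\varphi(y)-\varphi(0)\le\min\{c|y|,2(1-c)\}$, and one such $\varphi$ gives equality for all $y$. So
$$\mathbf d(G,\tilde G)=\sup_{0\le c\le1}\mathbb E\min\{c|\xi_1|,\,2(1-c)\}.$$
The functions under the expectation are monotone in $|\xi_1|$ and take values in $[0,2]$. The error of $\mathbf d(G_n,\tilde G)$ is therefore at most twice the uniform distance between the empirical and the true distribution functions of $|\xi_1|$. Its mean is $O(n^{-1/2})$, uniformly in $G$ and $k$.
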